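# A TIME–STORAGE LOWER BOUND FOR STABLE DIRECT SOLVERS WITH ROUNDED MATRIX ACCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaczmarz's method stores only a few vectors, but it slows down on ill-conditioned systems. Preconditioning by Kovarik's orthogonalization removes the slowdown and requires a dense matrix in storage. We show that storage of nearly this size is necessary for stable direct methods of polynomial cost. We consider methods for $n\times n$ systems in which every access to a matrix entry carries its own relative error of at most $u$, as happens in the standard rounding model when the entries are used as factors of products. "Direct" means that the number of operations is bounded independently of $u$ and of the condition number. If such a method stores $w\ge n$ real numbers and has relative error at most $C(n)\,\mathrm{cond}(A)\,u$ for all small $u$, then it needs $2^{\Omega((n^2/w)^{1/3})}$ accesses, even if all its other arithmetic is exact. Polynomial cost therefore requires $\Omega(n^2/\log^3 n)$ storage, whereas $O(n)$ storage and $O(n^3)$ operations suffice without rounding. The result is asymptotic as $u\to0$.

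**AMS Subject Classification:** 65F10, 65G50, 65Y20, 68Q17.

**Key words and phrases:** Kaczmarz's iteration, approximate orthogonalization, finite termination, numerical stability, time–storage trade-off.

## 1 Kaczmarz and Kovarik methods and their storage

Let $A=(a_{il})$ be a real nonsingular $n\times n$ matrix, $b\in\mathbb R^n$ and $x=A^{-1}b$. We write $A^t$ for the transpose, $(A)_i$ for the $i$-th row, $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathrm{cond}(A)=\|A\|\,\|A^{-1}\|$. For arrays of the same shape, $\langle X,Y\rangle$ is the sum of the products of corresponding entries. Square systems are particular least-squares problems, so our lower bound also applies to least-squares solvers.

A sweep of Kaczmarz's method with relaxation parameter $\omega$ consists of the steps

$$z\mapsto z-\omega\,\frac{\langle z,(A)_i\rangle-b_i}{\|(A)_i\|^2}\,(A)_i,\qquad i=1,\dots,n. \tag{1}$$

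It leaves $A$ unchanged and uses $O(n)$ working storage, but the number of sweeps depends on the conditioning. Pelican and Popa [16] preconditioned an extended form of (1) by the iterations of Kovarik [12]. The simplest of these is

$$A_{k+1}=\Gamma_kA_k,\qquad b^{k+1}=\Gamma_kb^k,\qquad \Gamma_k=I+\tfrac12(I-A_kA_k^t). \tag{2}$$

If $A_0=A$ and $\|A\|<1$, the matrices in (2) tend to an orthogonal matrix, for which one sweep with $\omega=1$ is exact. However, these matrices are dense. Moreover, one of the two combinations tested in [16] was unstable for small regularization parameters. This raises the following question. Can any method have the storage of (1), a polynomial cost independent of the conditioning, and numerical stability? To include all relaxation strategies, accelerations and implicit preconditioners, we use the following model.

**Definition 1** A *program with $w$ registers* is a finite computation tree with the following instructions:

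- load a real constant or a component of $b$ into a register;
- apply $+,-,\times,/$ or $\sqrt{\ }$ to registers, exactly;
- branch on the sign of a register;
- *read* a specified entry $a_{il}$, which loads $a_{il}(1+\delta)$ into a register.

At roundoff $u$, each read has its own arbitrary $\delta\in[-u,u]$. The output $\hat x$ is the final content of the first $n$ registers, so $w\ge n$. The *length* of the program is the depth of the tree. Discrete information, being recorded by the position in the tree, is not counted as storage.

**Definition 2** A program is *$(C,q)$-stable at roundoff $u$* if, for all $A,b$ with $C\,\mathrm{cond}(A)^qu\le1$ and all admissible errors, it runs without breakdown and

$$\|\hat x-x\|\le C\,\mathrm{cond}(A)^q\,u\,\|x\|. \tag{3}$$

A *direct method* is a family of programs, one for each small $u$, whose lengths are bounded independently of $u$. It is *stable* if they are all $(C,1)$-stable, with a constant $C$ that may depend on $n$ in any way.

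**Remark 1** Backward stability implies (3) with $q=1$. Suppose that a method is stable in the standard model, where every operation has a relative error of at most $u$ (see [11]), and that it uses the entries of $A$ only as factors of products. Row-action and Krylov methods use them in this way. Then it is stable in our sense at roundoff $u/3$: assign the errors of the reads to these products and set all other errors to zero. A method that relies on an unrounded entry as an operand of a sum is outside our model.

The following facts are classical (see [3] and [11]).

**Proposition 1** *(i) For $u=0$, conjugate gradients on the normal equations finds $x$ with $O(n)$ registers and length $O(n^3)$.*

*(ii) Reading $A$ once and applying Householder's factorization is a stable direct method with $n^2+O(n)$ registers and length $O(n^3)$.*

**Remark 2** Rounding is known to destroy the finite termination in (i). Greenbaum [10] related the perturbed recurrences to exact ones for a larger matrix with clustered eigenvalues. Musco, Musco and Sidford [15] used a spectrum with many scales to show that polynomials which are small on such clusters need a high degree. Our matrices with many scales were suggested by these results, which concern one family of recurrences. Stable iterative solvers exist once a good preconditioner is available [7].

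The time–storage bounds for general linear solvers that we know of are polynomial [1]. Other storage bounds concern data that arrive as random samples [17], [18], or through a separation oracle [4], whereas here the whole matrix may be read again at will. An induction over nested time intervals, which we also use, appears in [4]. The effect of stability on other resources is studied in [14] and [5], and rounding errors are treated as indeterminates in [6]. We know of no earlier superpolynomial bound for general stable solvers with limited storage.

## 2 The lower bound for stable direct methods

The answer to the above question is negative.

**Theorem 1** *Let $w\ge n$, $R\ge2$ and $L\ge1$ be integers such that*

$$n^2\ge2^{24}R^2L^3w. \tag{4}$$

*Let $q=1+8^{-L}$, and let $C,s>0$ be arbitrary. Then there is $u_0>0$ with the following property. If $0<u<u_0$, every program with $w$ registers and length at most $s$ that is $(C,q)$-stable at roundoff $u$ makes more than $R^L$ reads on some path.*

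**Corollary 1** *In the model of Definitions 1 and 2 the following statements hold.*

*(i) A stable direct method with $w\le2^{-27}n^2$ registers makes, for all small $u$, more than*

$$2^{\lfloor (n^2/w)^{1/3}/512\rfloor}$$

*reads. In particular, $O(n)$ storage forces $2^{\Omega(n^{1/3})}$ reads.*

*(ii) Stable direct methods with polynomially many reads need $\Omega(n^2/\log^3n)$ registers. By Proposition 1(ii), this is optimal up to the logarithmic factor.*

*(iii) For all $\beta,m>0$ there is $q>1$ such that, for large $n$, no direct method with at most $n^{2-\beta}$ registers and $n^m$ reads is $(C,q)$-stable for all small $u$, whatever $C$ may be.*

**Proof.** Since $\mathrm{cond}(A)\ge1$, a $(C,1)$-stable program is $(C,q)$-stable for $q\ge1$. For (i), take $R=2$ and $L=\lfloor(n^2/w)^{1/3}/512\rfloor$. Part (ii) follows from (i). For (iii), take $R=\lceil n^{\beta/4}\rceil$ and $L=\lceil4m/\beta\rceil$. ∎

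**Remark 3** The number $u_0$ is extremely small and we do not estimate it, so the theorem gives no numerical bound for double precision. It does not cover methods whose length grows as $u\to0$. In particular, it does not conflict with the solver of [13], which has nearly linear storage and works with exact integer arithmetic. We do not know whether the exponent $1/3$ is sharp, or whether Corollary 1(i) holds with $q=2$.

The rest of the paper proves Theorem 1. The hard matrix is a sum of $L$ low-rank terms of decreasing size and a still smaller generic term. We show that the effect of $R^j$ consecutive reads on the registers can be reproduced by a small number of noisy linear queries, once the first $j$ terms are known. The bound on this number does not grow with $j$. Indeed, when $R$ intervals are joined, the next low-rank term determines almost all the answers to sufficient accuracy. The exceptions come from approximate null vectors of that term, and few queries cannot produce many more such vectors than the registers could hold at the start. In the end the whole computation is replaced by too few queries to solve the system.

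## 3 Puiseux series and approximate null vectors

Let $k_0\subset\mathbb R$ be a finitely generated field. Let $\Theta$ be a finite set of real numbers, called *variables*, that are algebraically independent over $k_0$. We denote by $K$ and $E$ the algebraic closures of $k_0(\tau)$ and $k_0(\Theta,\tau)$ in the field of complex Puiseux series in $\tau$. The coefficients of the series in $E$ are algebraic over $k_0(\Theta)$.

From now on, $|f|=2^{-m}$ if the series $f$ begins with a multiple of $\tau^m$, and $|0|=0$. Thus $|f+g|\le\max(|f|,|g|)$. For a vector or a matrix, $|\cdot|$ is the maximum over the entries. If $|f|\le1$, the constant coefficient of $f$ is its *residue*. A *field* will mean an algebraically closed field between $K$ and $E$. The smallest field containing $F$ and a list $y$ is denoted by $F[y]$. An array is *over $F$* if its entries belong to $F$.

Vectors $v_i$ are *orthonormal* if $|\sum\alpha_iv_i|=\max|\alpha_i|$ for all scalars $\alpha_i$. Equivalently, they have norm at most 1 and linearly independent residues. We use the following standard facts, which follow from elimination with complete pivoting.

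**(a)** A subspace defined over $F$ has an orthonormal basis over $F$, and every orthonormal family over $F$ can be completed over $F$. Hence subspaces and quotients are isometric to coordinate spaces.

**(b)** A matrix over $F$ can be written as $P\Sigma Q^t$ over $F$, where $P,Q$ are square with orthonormal columns and $\Sigma$ is diagonal. The absolute values $\sigma_1\ge\sigma_2\ge\dots$ of the diagonal entries are the *singular values*. A linear map $X$ on an $m$-dimensional space has $m$ of them, zeros included. Let $\mathrm{def}_\eta(X)$ be the number of those that are at most $\eta$. It is the largest dimension of a subspace on which $|Xv|\le\eta|v|$.

**(c)** The *volume* of $m$ vectors is the largest absolute value of their minors of order $m$. It equals the product of the distances from each vector to the span of its predecessors. A linear map multiplies it by at most $\sigma_1\cdots\sigma_m$, with equality if the vectors form a basis of the domain.

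**(d)** Dividing the target of $X$ by a subspace of dimension $w$ increases $\mathrm{def}_\eta(X)$ by at most $w$. Indeed, by (a) the quotient map is isometric on a subspace of codimension $w$.

The derivatives with respect to the variables extend to $E$, where they act on each coefficient of a series. Put

$$df=(\partial f/\partial\theta)_{\theta\in\Theta}\in\Omega:=E^\Theta .$$

For a field $F$, let $\Omega_F$ be the $E$-span of the $df$ with $f\in F$. Its dimension is the transcendence degree of $F$ over $K$. Let $|v|_F$ be the distance from $v\in\Omega$ to $\Omega_F$.

We call a family $(\gamma_i)$ *generic over $F$* if all $|\gamma_i|\le1$ and the $d\gamma_i$ are orthonormal in $\Omega/\Omega_F$. By (c), this holds if and only if each member is generic over the field generated by $F$ and its predecessors. The order of the members is irrelevant. The set $\Theta$ is generic over $K$. The next statement belongs to the theory of valued differentials (see [19]), and we include its short proof.

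**Proposition 2** *Let $F$ be a field and $f\in E$.*

*(i) $|df|\le|f|$.*

*(ii) If $f\notin F$, then $f=\psi+\mu\gamma$ with $\psi\in F$, $\mu\in K$ and $\gamma$ generic over $F$. For every $f$, the distance from $f$ to $F$ is attained and equals $|df|_F$.*

*(iii) If $\gamma_1,\dots,\gamma_m$ are generic over $F$ and $f\in F[\gamma_1,\dots,\gamma_m]$, then $df\equiv\sum_l(\partial_lf)\,d\gamma_l$ modulo $\Omega_F$, where $\partial_lf\in F[\gamma_1,\dots,\gamma_m]$ and $|\partial_lf|\le|f|$.*

**Proof.** Part (i) holds because $d$ acts on coefficients.

For (ii), recall that elements with algebraically independent residues are algebraically independent. Hence, at each step of $K\subset F\subset F(f)\subset E$, the transcendence degree of the residue extension is at most that of the extension. Both totals equal the number of variables, so equality holds at every step. Some rational function of $f$ therefore has a residue that is transcendental over the residue field of $F$. Split it into linear factors and scale each to absolute value 1 by a power of $\tau$. One factor $\gamma=(f-\psi)/\mu$ must have a transcendental residue.

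Lift to $F$ a transcendence basis of its residue field over that of $K$. The differentials of the lifts span $\Omega_F$. By the Jacobian criterion in characteristic zero, they and $d\gamma$ have linearly independent residues. So $\gamma$ is generic over $F$, and $|f-\psi|=|\mu|=|df|_F$. By (i), no element of $F$ is closer to $f$.

For (iii), differentiate the minimal polynomial of $f$ over $F(\gamma_1,\dots,\gamma_m)$. The bound follows from (i) and orthonormality. ∎

We now show that a few adaptive linear queries to a generic matrix do not produce many approximate null vectors. This remains true when $w$ arbitrary functions of the matrix are known in advance.

**Proposition 3** *Let $p$ be even and let $B$ be a field. Suppose that the entries of an $n\times p$ matrix $U$, together with $\zeta_1,\dots,\zeta_r$, are generic over $B$. Let $y$ be a list of $w\ge0$ elements of $B[U]$, and let $0\ne\nu\in K$ and $|\nu|\le\eta<1$. Put*

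$$F_0=B[y],\qquad F_i=F_{i-1}[c_i],\qquad c_i=\langle Y_i,U\rangle+\nu\zeta_i,$$

*where $Y_i$ is over $F_{i-1}$ and $|Y_i|\le1$. Let $G$ be an $n\times k$ matrix over $F_r$ with orthonormal columns, and suppose that $r+kp<p^2/8$. Then $\rho=\mathrm{def}_\eta(U^tG)$ satisfies*

$$\eta^{\rho p/2}\ge|\nu|^w. \tag{5}$$

**Proof.** Enlarge $\Theta$ by a $k\times p$ matrix $\Xi$ of new variables. Append the entries of

$$D=G^tU+\nu\Xi$$

to the $c_i$, and those of $\Xi$ to the $\zeta_i$. We now have $m=r+kp$ steps of the same form. With $z=(U,\zeta)$ we can write $c_i=\langle\lambda_i,z\rangle$, where $\lambda_i$ consists of $Y_i$ and $\nu$ times the $i$-th unit vector. The $\lambda_i$ are linearly independent. Let $\Lambda$ be their span.

Let $z'$ be any vector over $E$ with $|z'|\le1$ and $\langle\lambda_i,z'\rangle=c_i$ for all $i$. Define an $E$-linear map by

$$\Phi_{z'}:\Lambda\to\Omega/\Omega_{F_0},\qquad \Phi_{z'}\lambda_i=dc_i-\langle d\lambda_i,z'\rangle .$$

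*Step 1. We have $|\Phi_{z'}\lambda|\le|\lambda|$.* If $\lambda=\sum\alpha_i\lambda_i$ with $\alpha_i\in F_m$, then

$$\Phi_{z'}\lambda=d\langle\lambda,z\rangle-\langle d\lambda,z'\rangle,$$

because the terms containing $d\alpha_i$ cancel. Proposition 2(i) gives the bound for such $\lambda$. It extends to $\Lambda$, which has an orthonormal basis over $F_m$.

*Step 2. The product of the singular values of $\Phi_{z'}$ is at least $|\nu|^w$.* Since $\lambda_i$ is over $F_{i-1}$, the vector $\Phi_{z'}\lambda_i$ equals $dc_i$ plus a combination of $dc_1,\dots,dc_{i-1}$. By (c), the product does not depend on $z'$, so we may take $z'=z$. Then $\Phi_z\lambda=\langle\lambda,dz\rangle$.

This expression defines an isometry into $\Omega/\Omega_B$. By (d), at most $w$ singular values of $\Phi_z$ are smaller than 1. Since $F_0\subset B[U]$, the components along the $d\zeta_i$ give

$$\Big|\Phi_z\sum\alpha_i\lambda_i\Big|\ge|\nu|\,|\alpha|\ge|\nu|\,\Big|\sum\alpha_i\lambda_i\Big| .$$

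So no singular value is smaller than $|\nu|$.

*Step 3. We may take $z'=(UJ,\zeta)$ with $|J|\le1$ and $\operatorname{rank}J\le p/2$.* The $p\times p$ matrix $J$ must satisfy $m$ affine equations, and $J=I$ does so. Suppose that a solution with $|J|\le1$ has rank $l>p/2$. Write $J=J_1J_2$ with inner dimension $l$ and $|J_1|,|J_2|\le1$.

The $l\times l$ matrices $H$ for which $J_1(I+H)J_2$ is a solution form a space of dimension at least $l^2-m>l^2/2$. Its space of residues has the same dimension, so it is not totally isotropic for the nondegenerate form $\operatorname{tr}(HH')$. (This is the usual trace argument for spaces of nilpotent matrices; compare [9].) Hence the space contains $H$ with $|H|\le1$ and $|\operatorname{tr}H^2|=1$. This $H$ has an eigenvalue $\mu$ with $|\mu|\ge1$. Then $J_1(I-H/\mu)J_2$ is a solution of norm at most 1 and of smaller rank. Repeating this proves the assertion.

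*Step 4.* Choose a $k\times\rho$ matrix $N$ and a $p\times(p/2)$ matrix $Q$, both with orthonormal columns, such that $|U^tGN|\le\eta$ and $JQ=0$. For a $\rho\times(p/2)$ matrix $X$, let $\lambda$ be the combination of the $kp$ appended $\lambda_i$ with coefficient matrix $NXQ^t$. Then $|\lambda|=|X|$ and

$$\Phi_{z'}\lambda=\langle X,\;N^t(dD-dG^t\,UJ)Q\rangle=\langle X,\;d(N^tD)\,Q-dN^t\,DQ\rangle .$$

We have $|N^tD|\le\eta$. The appended equations give $G^tU=G^tUJ$, so $DQ=\nu\Xi Q$. By Proposition 2(i), $|\Phi_{z'}\lambda|\le\eta|\lambda|$. Thus at least $\rho p/2$ singular values are at most $\eta$. Together with Steps 1 and 2, this proves (5). ∎

## 4 Replacing the program by linear queries

Suppose that Theorem 1 is false. Then there are $(C,q)$-stable programs with at most $R^L$ reads on every path, for arbitrarily small $u$. Apart from the values of their constants, there are finitely many programs with $w$ registers and length at most $s$. Stability is a semialgebraic condition on $u$ and these constants. Hence one tree works for all small $u$, with constants that are semialgebraic functions of $u$. Near $0$, such functions are algebraic Puiseux series (see [2]). Put

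$$u=\tau^{8^L},\qquad \nu_j=\tau^{8^{L-j}}\quad(0\le j\le L),\qquad p=2\lfloor n/(8L)\rfloor, \tag{6}$$

and choose $k_0$ so that all the constants belong to $K$.

The set $\Theta$ consists of:

- the entries of $n\times2p$ matrices $U_j,V_j$ for $0\le j<L$, and of an $n\times n$ matrix $A_L$;
- one variable $\xi_i$ for each $i\le R^L$;
- a sufficiently large stock of *auxiliary* variables.

Whenever we call for auxiliary variables, we take unused ones. The notation of (2) is no longer needed, and we define

$$A_j=U_jV_j^t+\frac{\nu_j}{\nu_{j+1}}A_{j+1},\qquad A=A_0=\sum_{j<L}\frac{u}{\nu_j}U_jV_j^t+\frac u\tau A_L. \tag{7}$$

We run the program on $A$ and $b=(1,0,\dots,0)^t$, and let the $i$-th read return the requested entry plus $u\xi_i$. Choose the real numbers $\xi_i$ positive and smaller than half the least ordinary modulus of an entry of $U_0V_0^t$. Then these errors are admissible for small real $\tau>0$.

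The derivative of $\det A$ with respect to an entry of $A_L$ is $u/\tau$ times a cofactor. By Proposition 2(i), $|A^{-1}|\le|\tau/u|$. Therefore $\mathrm{cond}(A)^qu=O(\tau^{8^{-L}})$ as $\tau\to0$. For small $\tau$ the program follows a fixed path, with $T\le R^L$ reads, and all register contents belong to $E$. By (3),

$$|\hat x-x|<|x|. \tag{8}$$

Let $y_a$ be the list of register contents just before read $a+1$, or at the end if $a=T$. Let $\Pi_a$ be the field generated by all the matrix variables and $\xi_1,\dots,\xi_a$. It contains $y_a$. Finally, put $K_j=K[U_l,V_l:\ l<j]$.

**Definition 3** A *$j$-scheme of length $r$* for the interval of reads $(a,a']$ consists of a finite family $\chi$, elements $\zeta_1,\dots,\zeta_r$ and $n\times n$ matrices $Z_1,\dots,Z_r$, called *queries*, with the following properties. The family $(\chi,\zeta)$ is generic over $\Pi_a$, and it lies in the field generated by $\Pi_{a'}$ and some auxiliary variables. With

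$$F_0=K_j[y_a,\chi],\qquad F_i=F_{i-1}[c_i],\qquad c_i=\langle Z_i,A_j\rangle+\nu_j\zeta_i, \tag{9}$$

each $Z_i$ is over $F_{i-1}$ and satisfies $|Z_i|\le1$, and the list $y_{a'}$ lies in $F_r$.

One may think of $\chi$ as random numbers available to the scheme, and of $\zeta_i$ as the error in the $i$-th answer. A single read has a $0$-scheme of length 1.

**Proposition 4** *Suppose that consecutive intervals have $j$-schemes of total length $r\le n^2$, which use disjoint sets of auxiliary variables. Then their union has a $j$-scheme of length $r$ whose queries are orthonormal.*

**Proof.** Consider two intervals $(a,a']$ and $(a',a'']$. The second family $(\chi,\zeta)$ is generic over $\Pi_{a'}$. It remains so after we adjoin the auxiliary variables of the first scheme, because these are generic over a field containing both $\Pi_{a'}$ and that family. Hence the union of the two families is generic over $\Pi_a$. Put both families $\chi$ into $F_0$ and perform the queries in order. This gives a scheme for $(a,a'']$. The same argument joins any number of intervals.

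Next we construct orthonormal queries $Z'_i$ successively, with answers $c_i'=\langle Z'_i,A_j\rangle+\nu_j\zeta'_i$, where the $\zeta'_i$ are auxiliary variables. Suppose that $F_0[\chi'_l,c'_l:\ l<i]$ contains $F_{i-1}$. By (a) we can choose $Z_i'$ and coefficients $\alpha_l$ over this field so that $Z_i=\sum_{l\le i}\alpha_lZ'_l$ and $|\alpha_l|\le1$. Then

$$c_i=\sum_{l\le i}\alpha_lc'_l+\nu_j\chi'_i,\qquad\text{where}\quad \chi'_i=\zeta_i-\sum_{l\le i}\alpha_l\zeta'_l .$$

This continues the construction. The difference $\chi'_i-\zeta_i$ and the earlier $\chi'_l$ lie in $\Pi_a[\chi,\zeta',\zeta_1,\dots,\zeta_{i-1}]$. So $(\chi,\zeta',\chi')$ is generic over $\Pi_a$. We append $\chi'$ to $\chi$ and obtain the required scheme. ∎

For the next two propositions, fix $j<L$ and a $j$-scheme (9) with orthonormal queries. Put $\varepsilon=|\nu_{j+1}|$, so that

$$|\nu_j|=\varepsilon^8,\qquad |A_j-U_jV_j^t|\le\varepsilon^7. \tag{10}$$

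For a row vector $\alpha\in E^r$, define $Z_\alpha=\sum\alpha_iZ_i$ and

$$e(\alpha)=\langle Z_\alpha,dA_j\rangle+\nu_j\langle\alpha,d\zeta\rangle=\sum_i\alpha_i\big(dc_i-\langle dZ_i,A_j\rangle\big). \tag{11}$$

Let $h=\mathrm{def}_\varepsilon(e)$, where $e$ is regarded as a map into $\Omega/\Omega_{F_0}$. We first bound $h$, and then show that it controls the length of a scheme at the next level.

**Proposition 5** *If $3r+w<p^2/8$, then*

$$h\le w+n+\Big(\frac{2r+w}{p}\Big)^2+\frac{64\,nw}{p}. \tag{12}$$

**Proof.** Put $\eta=\varepsilon^{1/2}$ and $B_0=K_j[\chi]$. Split $U_j=(U',U'')$ and $V_j=(V',V'')$ into blocks of $p$ columns. Let $\Lambda$ be the span of the queries.

By (d), $|e(\alpha)|_{B_0}\le\varepsilon|\alpha|$ on a subspace of dimension at least $h-w$. The variables of $A_j$, together with $\zeta$, are generic over $B_0$. The coefficients of $dU_j$ and $dV_j$ in $e(\alpha)$ are $Z_\alpha V_j$ and $Z_\alpha^tU_j$. Hence there is a subspace $\mathcal Z\subset\Lambda$ such that

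$$\dim\mathcal Z\ge h-w,\qquad |ZV_j|,\ |Z^tU_j|\le\eta^2|Z|\quad(Z\in\mathcal Z). \tag{13}$$

*Step 1.* Apply (b), over $F^*=F_r[V']$, to the map $Z\mapsto ZV'$ on $\Lambda$. Let $\mathcal Z^*$ be the span of the basis vectors whose singular values are at most $\eta$. By (13), each $Z\in\mathcal Z$ is within $\eta|Z|$ of $\mathcal Z^*$.

Choose $Z^*$ over $F^*$ in the unit ball of $\mathcal Z^*$ so that, for every order, its largest minor is maximal over this ball. To see that this is possible, write the minors as polynomials in orthonormal coordinates. On the unit ball, each polynomial is bounded by its largest coefficient. The bound is attained at all integer points outside a proper algebraic set, and there are only finitely many minors.

Let $k$ be the number of singular values of $Z^*$ that exceed $\eta$. We claim that

$$kp\le2r+w. \tag{14}$$

Write $Z^*=Z_\beta$ and use the identity $Z^*dV'=d(Z^*V')-dZ^*\,V'$. The first term on the right has norm at most $\eta$. The entries of the second lie in $\Omega_{F_r[\beta]}$, whose dimension modulo $\Omega_{B_0}$ is at most $2r+w$. So the map $X\mapsto\langle X,Z^*dV'\rangle$ into $\Omega/\Omega_{B_0}$ has at most $2r+w$ singular values above $\eta$. Since $V'$ is generic over $B_0$, its singular values are those of $Z^*$, each repeated $p$ times. This proves (14).

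*Step 2.* We adapt an argument of Flanders [8] on spaces of matrices of bounded rank. Write $Z^*=P\Sigma Q^t$ over $F^*$, and define $\bar Z$ by $Z=P\bar ZQ^t$. Let $Z\in\mathcal Z^*$ with $|Z|\le1$, and let $i,l>k$ with $i\ne l$.

Consider the minor of $\Sigma+\mu\bar Z$ with rows $1,\dots,k,i$ and columns $1,\dots,k,l$. By the choice of $Z^*$, it is bounded by $\sigma_1\cdots\sigma_{k+1}$ for $|\mu|\le1$. Its coefficients as a polynomial in $\mu$ satisfy the same bound. The linear coefficient has absolute value $\sigma_1\cdots\sigma_k|\bar Z_{il}|$. Thus $|\bar Z_{il}|\le\sigma_{k+1}\le\eta$. Consequently, $|\bar Z_{il}|\le\eta|Z|$ also for all $Z\in\mathcal Z$.

*Step 3.* Impose on $Z\in\mathcal Z$ that the diagonal and the leading $k\times k$ block of $\bar Z$ vanish. This leaves a subspace of dimension at least $h-w-n-k^2$, on which

$$\bar Z=\begin{pmatrix}0&X\\ Y^t&\bar Z_{22}\end{pmatrix},\qquad|\bar Z_{22}|\le\eta|Z|,\qquad |Z|=\max(|X|,|Y|).$$

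Let $P_1,Q_1$ consist of the first $k$ columns of $P,Q$. The last $n-k$ rows of $\bar Z^tP^tU''$ and $\bar ZQ^tV''$, together with (13), give

$$|U''^{\,t}P_1X|\le\eta|Z|,\qquad|V''^{\,t}Q_1Y|\le\eta|Z|.$$

Hence

$$h-w-n-k^2\le n\,\big(\mathrm{def}_\eta(U''^{\,t}P_1)+\mathrm{def}_\eta(V''^{\,t}Q_1)\big). \tag{15}$$

Let $B$ be the field generated by $\chi$ and by all the variables of $\Pi_a$ except the entries of $U''$. Then $y_a$ lies in $B[U'']$, and $c_i$ differs from $\langle Z_iV'',U''\rangle+\nu_j\zeta_i$ by an element of $B[F_{i-1}]$. Moreover, $P_1$ is over $B[F_r]$, and $r+kp<p^2/8$ by (14). Proposition 3 with $|\nu_j|=\eta^{16}$ gives $\mathrm{def}_\eta(U''^{\,t}P_1)\le32w/p$. Exchanging the roles of $U''$ and $V''$ gives the same bound for the other term of (15). Now (12) follows. ∎

**Proposition 6** *The same interval has a $(j+1)$-scheme of length at most $7h+w$.*

**Proof.** Put $\Pi=\Pi_a[\chi]$. This field contains $F_0$ and all the matrix variables, so

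$$e(\alpha)\equiv\nu_j\langle\alpha,d\zeta\rangle\pmod{\Omega_\Pi}. \tag{16}$$

In particular, $e$ is injective modulo $\Omega_{F_0}$, and (11) shows that $c_i\notin F_{i-1}$. By Proposition 2(ii), we can write $c_i=\psi_i+\mu_i\gamma_i$ with $\psi_i\in F_{i-1}$, $|\psi_i|\le1$, $\mu_i\in K$ and $\gamma_i$ generic over $F_{i-1}$. By (11) and Proposition 2(iii),

$$e(\alpha)\equiv\langle\alpha M,d\gamma\rangle\pmod{\Omega_{F_0}},$$

where $M$ is the lower triangular matrix with entries

$$M_{ii}=\mu_i,\qquad M_{il}=\partial_l\psi_i-\langle\partial_lZ_i,A_j\rangle\quad(l<i). \tag{17}$$

By (16), its singular values lie in $[\varepsilon^8,1]$. Exactly $h$ of them are at most $\varepsilon$. Let $\alpha^{(i)}$ be row $i$ of $M^{-1}$, so that $e(\alpha^{(i)})\equiv d\gamma_i$.

*Step 1. The new fields.* Start with $F'_0=F_0[U_j,V_j]=K_{j+1}[y_a,\chi]$. For $i=1,\dots,r$, call $i$ *selected* if $|d\gamma_i|_{F'_{i-1}}>\varepsilon^5$. In that case put $F'_i=F'_{i-1}[\gamma_i]$, and otherwise put $F'_i=F'_{i-1}$. By Proposition 2(ii) and (iii),

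$$\operatorname{dist}(f,F_i')\le\varepsilon^5|f|\qquad(f\in F_i). \tag{18}$$

Afterwards, adjoin to $F'_r$ the elements of $y_{a'}$ one at a time, skipping those that are already present.

Let $m$ be the number of selected indices. By (c), the selected $d\gamma_i$ have volume at least $\varepsilon^{5m}$ modulo $\Omega_{F'_0}$. By (10), $|e(\alpha)|_{F'_0}\le\varepsilon^7|\alpha|$. So the selected rows of $M^{-1}$ have volume at least $\varepsilon^{-2m}$. The singular values of $M$ bound this volume from above by $\varepsilon^{-m-7h}$. Hence $m\le7h$, and we have made at most $7h+w$ proper extensions.

It remains to show that each of these extensions, say $F'\subset F''$, is generated by an answer of the form (9) at level $j+1$.

*Step 2. The coefficients of a query can be found over $F'$.* Let $i$ be the selected index that produced the extension, or $i=r$ if it came from $y_{a'}$. Identify $E^i$ with the first $i$ coordinates of $E^r$, and let $M_i$ be the leading $i\times i$ block of $M$. By (10), (17) and (18), all entries of $M_i,Z_1,\dots,Z_i$ are within $\varepsilon^5$ of $F'$. Here we use that $\psi_i$ and $Z_i$ are over $F_{i-1}$.

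The elements $f$ adjoined to $F'_0$ so far lie in $F_i$. Write $\partial f=(\partial_1f,\dots,\partial_if)$. Let $\mathcal W'$ and $\mathcal W''$ be the spans of the rows $(\partial f)M_i^{-1}$, taken over the elements adjoined to obtain $F'$ and $F''$, respectively. Then

$$\Omega_{F'}=\Omega_{F_0'}+e(\mathcal W'),\qquad\Omega_{F''}=\Omega_{F_0'}+e(\mathcal W''), \tag{19}$$

and so $\dim\mathcal W''>\dim\mathcal W'$.

Let the orthonormal columns of $N$ span the common null space of the rows $\partial f$ that belong to $F''$. We can take $N$ over $K$ for a selected index, and over $F_r$ in the other case. In both cases $X=M_iN$ is within $\varepsilon^5$ of a matrix $\hat X$ over $F'$, and

$$\mathcal W''=\{\alpha\in E^i:\ \alpha X=0\}.$$

We claim that

$$|Xv|\ge\varepsilon^3|v|\quad\text{for all }v. \tag{20}$$

Let $v\ne0$. The selected coordinates of $Nv$ vanish, so $|(Nv)_l|=|v|$ for some $l\le i$ that is not selected. For this index, $|d\gamma_l|_{F'_{l-1}}\le\varepsilon^5$. Reduce this inequality modulo $\Omega_\Pi$ and use (16). We find that some row $\alpha^*$, obtained from $\alpha^{(l)}$ by subtracting a combination of earlier selected rows, satisfies $|\alpha^*|\le\varepsilon^{-3}$. Since $\alpha^*M_iNv=(Nv)_l$, we get (20).

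By (20), $X$ has a left inverse $X^-$ with $|X^-|\le\varepsilon^{-3}$. The left null space of $\hat X$ has dimension at least $\dim\mathcal W''$, and it has an orthonormal basis over $F'$. Comparing the dimensions of the spaces of residues, we see that some member $\hat\alpha$ of this basis has distance 1 from $\mathcal W'$. The row

$$\alpha=\hat\alpha-\hat\alpha XX^-$$

belongs to $\mathcal W''$. Since $|\hat\alpha X|\le\varepsilon^5$, it satisfies $|\alpha-\hat\alpha|\le\varepsilon^2$. Choose $\hat Z$ over $F'$ within $\varepsilon^5$ of $Z_{\hat\alpha}$. Then $|\hat Z|\le1$ and $|\hat Z-Z_\alpha|\le\varepsilon^2$.

*Step 3. The answer and its error.* Put $g=\langle\hat Z,A_j\rangle+\nu_j\langle\hat\alpha,\zeta\rangle$. By (19), $e(\alpha)\in\Omega_{F''}$, so

$$dg\equiv\langle\hat Z-Z_\alpha,dA_j\rangle+\nu_j\langle\hat\alpha-\alpha,d\zeta\rangle\pmod{\Omega_{F''}}.$$

Since $U_j$ and $V_j$ are over $F''$, (10) gives $|dg|_{F''}\le\varepsilon^9$. By Proposition 2(ii) there is $g'\in F''$ with $|g-g'|\le\varepsilon^9$. Define

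$$\zeta'=\frac{g'-\langle\hat Z,A_j\rangle}{\nu_j},\qquad c'=\frac{\nu_{j+1}}{\nu_j}\big(g'-\langle\hat Z,U_jV_j^t\rangle\big).$$

Then $c'\in F''$, and by (7),

$$c'=\langle\hat Z,A_{j+1}\rangle+\nu_{j+1}\zeta',\qquad|\zeta'-\langle\hat\alpha,\zeta\rangle|\le\varepsilon .$$

By (16) and (19), $\Omega_{\Pi[F']}=\Omega_\Pi+\langle\mathcal W',d\zeta\rangle$. Since $\hat\alpha$ is over $F'$ and has distance 1 from $\mathcal W'$, we obtain $|d\zeta'|_{\Pi[F']}=1$. Thus $\zeta'$ is generic over $\Pi[F']$. In particular $c'\notin F'$. As the extension has transcendence degree 1, it follows that $F''=F'[c']$.

The field $\Pi[F']$ contains the errors $\zeta'$ of all the earlier extensions. Hence $\chi$ and all the new errors together are generic over $\Pi_a$. They lie in the field required by Definition 3, and the last of the new fields contains $y_{a'}$. So we have a $(j+1)$-scheme. ∎

## 5 Proof of Theorem 1

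We keep the assumptions and notation of Section 4 and put $W=1000\,nw/p$. From (4) and $w\ge n$ we get $n\ge40L$, so $p\ge n/(5L)$. Using (4) again, we obtain $p^3\ge126000\,R^2nw$. Together with (6), this gives

$$p^2\ge126\,R^2W,\qquad 2pL+p+1\le n. \tag{21}$$

*Step 1. For $0\le j\le L$, every interval of at most $R^j$ reads has a $j$-scheme of length at most $W$.*

This is true for $j=0$. Suppose that it is true for some $j<L$, and split an interval of at most $R^{j+1}$ reads into at most $R$ intervals of at most $R^j$ reads. Proposition 4 gives a $j$-scheme with $r\le RW\le n^2$ orthonormal queries. By (21), $3r+w\le4RW<p^2/8$. Propositions 5 and 6 now give a $(j+1)$-scheme of length at most

$$8w+7n+\frac{448\,nw}p+7\Big(\frac{3RW}p\Big)^2\le\frac{463\,nw}p+\frac W2\le W .$$

Here we used $p\le n\le w$ and (21).

*Step 2. The contradiction.* By Step 1, the whole run has an $L$-scheme of length $r\le W$. Since $y_0$ lies in $K$, its first field is $F_0=K_L[\chi]$. The output $\hat x$ is over its last field $F_r$.

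By (21), there is an $n\times p$ matrix $P_0$ over $K_L$, with orthonormal columns, such that

$$P_0^tb=0,\qquad P_0^tU_j=0\quad(j<L).$$

Complete it over $K_L$ to a square matrix $(P_0,P_1)$ with orthonormal columns. Put

$$U=A_L^tP_0,\qquad B=K_L[\chi,A_L^tP_1].$$

The passage from $A_L$ to $(U,A_L^tP_1)$ is a linear isometry over $K_L$. Hence $(U,\zeta)$ is generic over $B$. Also, each $c_i$ differs by an element of $B[F_{i-1}]$ from an expression $\langle Y_i,U\rangle+\tau\zeta_i$, where $Y_i$ is over $F_{i-1}$ and $|Y_i|\le1$. So we are in the situation of Proposition 3, with an empty list $y$.

Multiplying $Ax=b$ by $P_0^t$ and using (7), we get $U^tx=0$. Scale $\hat x$ by a power of $\tau$ to obtain a vector $G$ over $F_r$ with $|G|=1$. By (8),

$$\eta:=\max(|U^tG|,|\tau|)<1 .$$

Thus $\mathrm{def}_\eta(U^tG)=1$. By (21), $r+p\le2W<p^2/8$. Proposition 3, with $k=1$ and $w=0$, gives $\eta^{p/2}\ge1$. This contradiction proves the theorem. ∎
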